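# Local Attitude Stabilization with Two Torques and Continuous Static Feedback Is Possible Exactly When the Thrust Is Persistently Intermittent

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable rigid spacecraft with two control torques, both scaled by a thruster schedule $g(t)\in[0,1]$, is studied. At constant thrust, Brockett's condition forbids asymptotic stabilization by continuous static state feedback. Intermittence is shown to remove this obstruction. A continuous static feedback, locally Lipschitz away from the target, can achieve local uniform asymptotic stability if and only if no sequence of time shifts of $g$ converges weakly to a constant. In particular, a periodic schedule permits stabilization exactly when it is not constant. The feedback has no clock, no internal state and no access to $g$. It depends on the schedule through two constants, obeys any prescribed torque bound, and gives exponential convergence near the target. For on-off schedules with dwell times bounded above and below, local exponential stabilization by such feedback is also obtained for bracket-generating nonholonomic mechanical systems with at least two force inputs and no potential or damping forces.

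## Introduction

Gas thrusters deliver torque only part of the time. This is modeled by multiplying the commanded torque by a gain $g(t)$ that may vanish on whole intervals. Srikant and Akella [1, 2] stabilized such systems with a persistence filter, an auxiliary state driven by $g$. Ram and Akella [3] added a dynamic gain to reduce the torque spikes of that design, giving up its exponential convergence guarantee. These attitude controllers act about three axes and use $g$ and $\dot g$. Ref. [4] lets one actuator alternate between two axes. Persistently exciting gains that are unknown to the controller are studied in Refs. [5–7].

This literature asks how much of the stabilizability available at full thrust survives intermittence. We show that intermittence can also create stabilizability, and for the spacecraft with two torques we determine exactly when it does.

That spacecraft is generically controllable [8], but it violates Brockett's necessary condition [9]. Hence no continuous static feedback stabilizes it [10], and the obstruction extends to many target sets [11]. The standard remedies are discontinuous feedback [12] and feedback that depends explicitly on time [13, 14]. Nonholonomic systems are treated in the same way [15–17]. A time-varying gain can also help in linear output feedback [18], where the gain is designed. Here the gain is not chosen or measured by the controller, and it need not be periodic.

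A *schedule* is a measurable function $g:[0,\infty)\to[0,1]$.

**Definition 1 (Persistent Intermittence).** For $T,\mu>0$, the class $\mathcal I(T,\mu)$ consists of the schedules with

$$
\max_{0\le s\le T}\left|\int_t^{t+s}\big(g(\tau)-\bar g\big)\,d\tau\right|\ge\mu\qquad\text{for all } t\ge0,\ \bar g\in\mathbb R. \tag{1}
$$

A schedule is *persistently intermittent* if it belongs to one of these classes.

The case $\bar g=0$ is the usual persistence of excitation. By compactness, every periodic schedule that is not almost everywhere constant is persistently intermittent. So is every schedule for which each window of some fixed length contains an on interval and an off interval of some fixed duration, whatever the rise and fall profiles. This includes the schedules used in Refs. [2, 3]. Each class is invariant under shifts. It is also weak-* compact, because weak-* convergence gives locally uniform convergence of primitives.

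Theorem 1 shows that persistent intermittence is necessary and sufficient for local uniform stabilization of the controllable two-torque spacecraft by continuous static feedback that is locally Lipschitz away from the target. Theorem 2 gives a sufficiency result for a general class of homogeneous systems with at least two inputs, under on-off schedules with dwell times bounded above and below.

Three ingredients come from earlier work: producing the missing torque from correlated oscillations of the actuated rates [13, 14], homogeneous approximation [16], and weak-* averaging of the gain [7]. The new ingredient is to store a filter of $g$, or a clock, in the velocities of the plant itself.

Below, $\|\cdot\|$ is the Euclidean norm and $C$ denotes positive constants. The next section gives the model and the main theorem. The following two prove necessity, develop the filter and construct the controller. The general result is presented last.

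## Kinematics and Dynamics

With Euler parameters $(\beta_0,\beta_v)$ near $(1,0)$, body rate $\omega$, inertia $J=J^T>0$ and cross-product matrix $S(\cdot)$, the motion obeys

$$
\dot\beta_v=\tfrac12\big(\beta_0 I+S(\beta_v)\big)\omega,\qquad J\dot\omega=-S(\omega)J\omega+g(t)\,(u_1b_1+u_2b_2). \tag{2}
$$

The state is $X=(\beta_v,\omega)$. After a linear change of inputs, $b_1,b_2$ are orthonormal and $b_1^TJ^{-1}b_2=0$. We assume

$$
\alpha:=b_2^TJ^{-1}b_2-b_1^TJ^{-1}b_1\ne0. \tag{3}
$$

This is Crouch's controllability condition [8]. For torques about two principal axes, it says that the two corresponding moments of inertia differ.

**Definition 2 (Static Stabilization).** A *static feedback* is a continuous function $u=k(X)$, with $k(0)=0$, that is locally Lipschitz away from the origin. It *stabilizes* the system if there are $r>0$ and a class $\mathcal{KL}$ function $b$ such that every solution with $\|X(t_0)\|\le r$ satisfies $\|X(t)\|\le b(\|X(t_0)\|,t-t_0)$ for all $t\ge t_0\ge0$.

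**Theorem 1.** *Assume Eq. (3).*

*(a) For all $T,\mu,\bar u>0$ there are a static feedback $k$, smooth away from the origin and with $\|k\|\le\bar u$, and constants $C,\kappa,r>0$ with the following property. For every $g\in\mathcal I(T,\mu)$, every solution of Eq. (2) with $\|X(t_0)\|\le r$ satisfies*

$$
\|X(t)\|\le C\,\|X(t_0)\|^{1/2}\exp\big(-\kappa(t-t_0)\big),\qquad t\ge t_0. \tag{4}
$$

*(b) If $g$ is not persistently intermittent, no static feedback stabilizes Eq. (2).*

We first put the dynamics in normal form. Let $b_3=b_1\times b_2$ and write

$$
J\omega=v_1b_1+v_2b_2+pb_3,\qquad 2J\beta_v=x_1b_1+x_2b_2+qb_3 .
$$

Then

$$
\dot p=\omega^T(v_1b_2-v_2b_1)=\alpha v_1v_2+p\,b_3^TJ^{-1}(v_1b_2-v_2b_1).
$$

Give weight one to $x_1,x_2,v_1,v_2$ and weight two to $q,p$. Up to terms of weight three or more,

$$
\dot q=p+\tfrac12\chi_0(x_1v_2-x_2v_1),\qquad \chi_0=b_3^TJ(J^{-1}b_1\times J^{-1}b_2).
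$$

In the coordinates $x_3=(q-\chi_0x_1x_2/2)/\alpha$ and $x_4=p/\alpha$, with $\chi=\chi_0/\alpha$, the terms of lowest weight are

$$
\dot x_1=v_1,\quad \dot x_2=v_2,\quad \dot x_3=x_4-\chi x_2v_1,\quad \dot x_4=v_1v_2,\quad \dot v=gu. \tag{5}
$$

This is an instance of the *homogeneous model*

$$
\dot x=f(x,v),\qquad \dot v=g(t)u,\qquad x\in\mathbb R^n,\ v\in\mathbb R^m. \tag{6}
$$

Here each $x_i$ has a positive integer weight, each $v_i$ has weight one, and $f_i$ is a weighted homogeneous polynomial with the weight of $x_i$. A *dilation* by $r>0$ multiplies each variable by $r$ raised to its weight. Let $\rho(x)$ be positive and smooth for $x\ne0$ and homogeneous of degree one, and put $N=\rho(x)+\|v\|$.

A *higher-order perturbation* adds to each equation a smooth function of $(x,v)$ whose Taylor monomials all have larger weight than the variable being differentiated. Eq. (2) is such a perturbation of Eq. (5). The following lemma is standard [16]; we include the proof to record its uniformity in $g$.

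**Lemma 1.** *Let $k$ be smooth away from the origin and homogeneous of degree one. Suppose that Eq. (6) with $u=k$ satisfies*

$$
N(t)\le CN(t_0)\exp\big(-\kappa(t-t_0)\big),\qquad t\ge t_0, \tag{7}
$$

*uniformly over a family of schedules. Then each higher-order perturbation satisfies Eq. (7) for small $N(t_0)$, with new constants, uniformly over the same family.*

*Proof.* A smooth homogeneous norm of $(x,v)$ has bounded logarithmic derivative along the model, and along the perturbed system near the origin. So solutions neither reach nor leave the origin in finite time.

Choose $L$ with $C\exp(-\kappa L)\le1/4$, and dilate the initial state to $N=1$. The model is unchanged, and the perturbation becomes $O(N(t_0))$ on compact sets. For a time $L$, model solutions stay in a fixed compact set that avoids the origin. There the field is Lipschitz, uniformly in $g$. Gronwall's inequality gives $N(t_0+L)\le N(t_0)/2$ for small $N(t_0)$, with bounded overshoot. Iteration completes the proof. ∎

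## Motivation and Persistence Filter Design

We begin with the obstruction, which shows what the controller has to exploit.

*Proof of Theorem 1(b).* Failure of Eq. (1) for $(T,\mu)=(j,1/j)$ gives times $t_j$ and constants $\bar g_j\in[-1/j,1+1/j]$ with

$$
\left|\int_{t_j}^{t_j+s}(g-\bar g_j)\,d\tau\right|<\frac1j,\qquad 0\le s\le j .
$$

Along a subsequence, $g(t_j+\cdot)$ therefore converges weak-* to a constant $\bar g$.

Suppose that $k$ stabilizes. Solutions starting from a fixed small state at the times $t_j$ are uniformly bounded and Lipschitz. A subsequence of their shifts converges to a solution of the autonomous system with gain $\bar g$, and this solution obeys the same $\mathcal{KL}$ bound. Solutions of the autonomous system are unique away from the origin. None can leave the origin, since it would pass through arbitrarily small nonzero states, from which the bound applies. Thus the autonomous system is asymptotically stable.

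By Brockett's theorem for continuous fields [19, Theorem 11.1], its vector field maps every neighborhood of the origin onto a neighborhood of zero. But $\dot\beta_v=0$ forces $\omega=0$, and hence $\dot p=0$. This is a contradiction. ∎

A stabilizer must therefore respond to variations of $g$. The filter of Ref. [2], $\dot R_f=-\lambda R_f+g^2(1+\beta_0)$, responds to them through an extra state. We shall arrange that two functions $e,y$ of the *plant* state approximately obey

$$
\dot e=1-ge,\qquad \dot y=g\,\big[\operatorname{sat}(\tanh e-\Theta)-y\big], \tag{8}
$$

where $\Theta$ varies slowly. The function $\operatorname{sat}$ is smooth and odd, takes values in $(0,1]$ on $(0,\infty)$, and equals one on $[1,\infty)$.

For $g\in\mathcal I(T,\mu)$, Eq. (1) with $\bar g=0$ gives

$$
E(t,s):=\exp\Big(-\int_s^tg\Big)\le\exp\Big(\mu-\frac{\mu(t-s)}T\Big),\qquad \int_{t_0}^tE(t,s)\,ds\le K:=\frac{T\exp\mu}{\mu}. \tag{9}
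$$

The full strength of Eq. (1) is needed only in the next lemma, which says that $y$ cannot come to rest at zero.

**Lemma 2.** *There is $c\in(0,1]$, depending only on $T$ and $\mu$, such that $\int_0^{3T}y^2\,dt\ge3Tc$ for every solution of Eq. (8) with $g\in\mathcal I(T,\mu)$, constant $|\Theta|\le3$, $|e(0)|\le K+1$ and $|y(0)|\le2$.*

*Proof.* Eq. (8) is affine in $g$, so its solution depends continuously on the data when $g$ carries the weak-* topology. The data form a compact set. It is therefore enough to exclude $y\equiv0$ on $[0,3T]$.

Suppose $y\equiv0$, and let $Z=\{t:\tanh e(t)=\Theta\}$. Almost everywhere outside $Z$, the second equation gives $g=0$, and so $\dot e=1$. Almost everywhere on the level set $Z$ we have $\dot e=0$, so $g$ equals the constant $1/e$ there. Hence $e$ is nondecreasing and $Z$ is an interval, possibly empty.

Thus $[0,3T]$ splits into at most three intervals on which $g$ is almost everywhere constant. One has length at least $T$, which contradicts Eq. (1). ∎

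The filter will be stored in a thin layer around a hypersurface of velocities. The next lemma supplies the coordinates. Write $\xi=(\xi_1,y)\in\mathbb R\times\mathbb R^{m-1}$.

**Lemma 3.** *Let $r_0>0$. Let $\gamma(x,y)$ and $d(x,y)>0$ be smooth for $x\ne0$ and invariant under dilations of $x$. There are $R\ge r_0+1$ and a smooth function $\eta(x,\xi)$, with the same invariance, such that:*

1. *$\partial\eta/\partial\xi_1>0$ everywhere, and $\eta=\xi_1$ for $\|\xi\|\ge R$;*
2. *if $\|y\|\le r_0$ and $\xi_1=\gamma(x,y)$, then $\eta=0$ and $\partial\eta/\partial\xi_1=d(x,y)$.*

*In particular, $\xi\mapsto\zeta=(\eta,y)$ is a diffeomorphism that preserves each centered ball of radius at least $R$.*

*Proof.* Multiply $\gamma$ and $\ln d$ by a compactly supported cutoff in $y$ that equals one for $\|y\|\le r_0$. Take two compactly supported vector fields on $\mathbb R$. The first equals $1$ on a centered interval containing the range of $\gamma$ in its interior. The second equals $s$ near $s=0$. With their flows $\Phi_1,\Phi_2$, put $\eta=\Phi_2^{\ln d}\big(\Phi_1^{-\gamma}(\xi_1)\big)$. ∎

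## Controller Design

We now prove Theorem 1(a). Four positive parameters are chosen in the order $a,M,\sigma,\varepsilon$. With $c$ from Lemma 2, set $a=c^{3/2}/250$. Introduce

$$
z=\big(x_1,\ x_2,\ a^4x_3,\ x_4/\varepsilon+a^4x_3\big),\qquad V=v/\varepsilon,\qquad U=u/\varepsilon .
$$

Eq. (5) becomes $\dot z=\varepsilon F(z,V)$, $\dot V=gU$, where

$$
F_1=V_1,\quad F_2=V_2,\quad F_3=a^4(z_4-z_3-\chi z_2V_1),\quad F_4=V_1V_2+F_3 . \tag{10}
$$

In this section

$$
\rho=(z_1^4+z_2^4+z_3^2+z_4^2)^{1/4},\qquad \xi=V/\rho,\qquad y=\xi_2,\qquad \Theta=\frac{z_2}{\sigma\rho}.
$$

### Control Law

The velocity will be held near the curve $V_1=\Gamma(z,V_2)$, where

$$
\Gamma=a^3(2\rho+z_1)-\frac{z_4V_2}{\rho^2}-a^2\frac{z_1V_2^2}{\rho^2}+M\frac{z_2V_2}{\rho}. \tag{11}
$$

The first term keeps the spacecraft from stopping anywhere except at the target. When $V_2$ oscillates, the second and third terms damp $z_4$ and $z_1$. The last term helps to make the curve sensitive to $g$.

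This sensitivity is measured by $D=\partial_z\Gamma\cdot F(z,(\Gamma,V_2))$. All derivatives $\partial_z$ are taken at fixed $V$. On the set $\rho=1$, $z_2=0$, we have $D=D_0+My^2$, where $D_0$ does not depend on $M$. Put $A=a^3(2+z_1)\in[a^3,3a^3]$. If also $y=0$ and $z_1\ge-1/2$, then

$$
D_0=a^3\big[(1+2z_1^3)A+a^4(z_4^2-z_3^2)\big]\ge a^3\big(\tfrac34a^3-a^4\big)>0 .
$$

By compactness, we can fix $M$ so that $D>0$ whenever $z_2=0$, $z_1\ge-\rho/2$ and $|y|\le2$. For small $\sigma$ it follows that $D>0$ for $|y|\le2$ and $z$ in

$$
G=\{z\ne0:\ |\Theta|\le3,\ z_1\ge-\rho/2\}.
$$

Fix such a $\sigma$, small enough also for Lemma 4 below, which involves only $\Gamma$ and $F$.

Apply Lemma 3 with $r_0=2$ and $\gamma=\Gamma(z,\rho y)/\rho$. For $d$, take a positive, smooth, dilation-invariant extension of $\rho/D$ from $G\times[-2,2]$. This gives $\eta$, $\zeta$ and $R$, none of which depends on $\varepsilon$. Let $\psi(\zeta)\in[0,1]$ be smooth, equal to one for $\|\zeta\|\le2$ and zero for $\|\zeta\|\ge R$. The control law is

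$$
U=\rho\Big(\frac{\partial\zeta}{\partial\xi}\Big)^{-1}\big[-\zeta+\psi(\zeta)\,(0,Y)\big],\qquad Y=\operatorname{sat}(\tanh e-\Theta),\qquad e=-\frac\eta\varepsilon . \tag{12}
$$

It equals $-V$ when $\|V\|\ge R\rho$, and we define it by that formula at $z=0$. It is thus smooth away from the origin and homogeneous of degree one. In particular, it is continuous at the origin.

In closed loop,

$$
\dot\zeta=g\big[-\zeta+\psi\,(0,Y)\big]+\varepsilon\,\partial_z\zeta\cdot F . \tag{13}
$$

Differentiate the identity $\eta=0$ on $V_1=\Gamma(z,V_2)$ with respect to $z$. For $z\in G$ and $|y|\le2$, we have $\partial\eta/\partial V_1=1/D$ on this curve, so $\partial_z\eta\cdot F=-1$ there. Consequently

$$
\dot e=1-ge+O(\eta)\qquad\text{for } z\in G,\ |y|\le2,\ \|\zeta\|\le R+1. \tag{14}
$$

This is the filter of Eq. (8).

### Lyapunov-like Analysis

On the curve $V_1=\Gamma$, $V_2=\rho y$, the field $F$ is a cubic polynomial in $y$. Replace $y,y^2,y^3$ by numbers $\bar y_1,\bar y_2,\bar y_3$, and call the result $\bar F$. Primes denote derivatives in the slow time $s=\varepsilon t$.

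An *averaged trajectory* is a locally Lipschitz curve $z(s)\ne0$, together with measurable functions $\bar y_i(s)$, such that almost everywhere:

- **(A1)** $z'=\bar F$, $|\bar y_1|\le1$ and $|\bar y_3|\le\bar y_2\le1$;
- **(A2)** $\bar y_1=-\operatorname{sgn}\Theta$ where $|\Theta|>2$;
- **(A3)** $\bar y_2\ge c$ where $|\Theta|<3$ and $z_1>-\rho/2$.

**Lemma 4.** *For small $\sigma$ there is $C_2$ such that every averaged trajectory satisfies $\rho(s)\le C_2\,\rho(0)\exp(-a^4s/8)$.*

*Proof.* By homogeneity, $|\rho'|\le C_1\rho$, with $C_1$ independent of $\sigma$. Since $z_2'=\rho\bar y_1$,

$$
\Theta'=\bar y_1/\sigma-\Theta\rho'/\rho .
$$

If $3C_1\sigma<1$, then $|\Theta|$ strictly decreases where $2<|\Theta|<3$. Hence the layer $|\Theta|\le2$ is forward invariant. Until the layer is reached, $|z_2|'=-\rho\le-|z_2|$, and so

$$
\rho(s)\le\frac{|z_2(s)|}{2\sigma}\le\frac{\rho(0)}{2\sigma}\exp(-s).
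$$

It remains to study the motion in the layer.

At a point with $\rho=1$ and $z_2=0$, Eqs. (10) and (11) give

$$
\begin{aligned}
(\rho^4)'={}&4z_1^3A+(2z_4A-4z_1^3z_4)\,\bar y_1-(4a^2z_1^4+2z_4^2)\,\bar y_2\\
&-2a^2z_1z_4\,\bar y_3+2a^4(z_4^2-z_3^2).
\end{aligned} \tag{15}
$$

We have $2a^2|z_1z_4|\le z_4^2+a^4z_1^2\le z_4^2+a^2z_1^4+a^6$. By (A1), the terms of Eq. (15) other than the one in $\bar y_1$ therefore sum to at most

$$
P=4z_1^3A-(3a^2z_1^4+z_4^2)\,\bar y_2+a^6+2a^4(z_4^2-z_3^2).
$$

If $z_1\le-1/2$, then $P\le-a^3/2+a^6+2a^4\le-a^4$.

Otherwise $\bar y_2\ge c$ by (A3). Separating the cases $|z_1|\ge12a/c$ and $|z_1|<12a/c$ gives

$$
4|z_1|^3A\le12a^3|z_1|^3\le ca^2z_1^4+12^4c^{-3}a^6 .
$$

Our choice of $a$ ensures $a^2\le c$, $4a^4\le c$ and $(1+12^4c^{-3})a^2\le1$. Hence

$$
P\le-2ca^2z_1^4-(c-2a^4)z_4^2-2a^4z_3^2+a^4\le-2a^4(z_1^4+z_3^2+z_4^2)+a^4=-a^4 .
$$

In the layer, at $\rho=1$, these computations hold with errors $O(\sigma)$ whose constants depend only on $a,M,\chi$. By homogeneity,

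$$
(\rho^4)'\le\Lambda(z)\,z_2'+\big(-a^4+O(\sigma)\big)\rho^4,\qquad \Lambda=2a^3z_4(2\rho+z_1)-\frac{4z_1^3z_4}{\rho^2}.
$$

Use the storage function $W=\rho^4-\Lambda z_2$. Since $|z_2|\le2\sigma\rho$ and $|\Lambda|+|\Lambda'|\le C\rho^3$, we obtain

$$
W=\big(1+O(\sigma)\big)\rho^4,\qquad W'\le\big(-a^4+O(\sigma)\big)\rho^4 .
$$

For small $\sigma$ this gives $W'\le-a^4W/2$, and the lemma follows. ∎

### Closed-Loop Stability

Call a solution *trapped* if $z\ne0$ and $\|\zeta\|\le R+1$ at all times. While these conditions hold, $|\dot\rho|\le C\varepsilon\rho$ and the last term of Eq. (13) is $O(\varepsilon)$. The constants are independent of $\varepsilon$ and of $g\in\mathcal I(T,\mu)$.

By variation of constants and Eq. (9), $\zeta(t)$ is then within $O(\varepsilon)$ of a convex combination of $\zeta(t_0)$ and vectors of norm at most one. For small $\varepsilon$, a solution that once has $\|\zeta\|\le R$ is therefore trapped from that time on. The same formula shows that a solution trapped from $t=0$ satisfies

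$$
|\eta|\le C\big(\varepsilon+\exp(-\mu t/T)\big),\qquad |y|\le1+C\big(\varepsilon+\exp(-\mu t/T)\big). \tag{16}
$$

Choose $L$ with $C_2\exp(-a^4L/8)\le1/4$. We claim that, for small $\varepsilon$, every trapped solution satisfies

$$
\rho\big(z(L/\varepsilon)\big)\le\tfrac12\,\rho\big(z(0)\big). \tag{17}
$$

Suppose not. Take counterexamples with $\varepsilon_j\to0$, $g_j\in\mathcal I(T,\mu)$ and, by homogeneity, $\rho(z(0))=1$. As functions of $s\in[0,L]$, they are uniformly Lipschitz and stay in a compact set that avoids zero. Along a subsequence, $z$ converges uniformly, and $y,y^2,y^3$ converge weak-* to functions $\bar y_1,\bar y_2,\bar y_3$. We show that the limit is an averaged trajectory.

For $s\ge\sqrt{\varepsilon_j}$, Eq. (16) gives $\eta=O(\varepsilon_j)$ and $|y|\le1+O(\varepsilon_j)$. Hence $\psi=1$, $e$ is uniformly bounded, and $V_1=\Gamma+O(\varepsilon_j)$. This proves (A1).

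Take a compact interval in $(0,L]$ on which the limit has $\Theta>2$. There $Y=-1$ for large $j$, so $\dot y=-g_j(y+1)+O(\varepsilon_j)$. By Eq. (9), $y\to-1$ in the interior of the interval. The case $\Theta<-2$ is symmetric. This proves (A2).

Take a compact interval in $(0,L]$ on which the limit has $|\Theta|<3$ and $z_1>-\rho/2$. For large $j$, the $j$th solution lies in $G$ there. Eq. (14) then holds with error $O(\varepsilon_j)$. By Eq. (9), $|e|\le K+1$ after an initial $t$-interval whose length does not depend on $j$.

Divide the remainder into $t$-windows of length $3T$. On each window, $\Theta$ changes by $O(\varepsilon_j)$. By Gronwall's inequality, $(e,y)$ is within $O(\varepsilon_j)$ of a solution of Eq. (8) with $\Theta$ frozen. Lemma 2 shows that the mean of $y^2$ on each window is at least $c-O(\varepsilon_j)$. The discarded pieces have slow length $O(\varepsilon_j)$. Hence the mean of $\bar y_2$ over every such interval is at least $c$, which proves (A3).

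Lemma 4 now gives $\rho\le1/4$ at $s=L$, whereas the counterexamples force $\rho\ge1/2$. This proves Eq. (17).

Fix such an $\varepsilon$. The class $\mathcal I(T,\mu)$ is invariant under shifts, so Eq. (17) can be iterated. Together with $|\dot\rho|\le C\varepsilon\rho$ and $\|V\|\le(R+1)\rho$, it gives uniform exponential decay of trapped solutions.

For an arbitrary solution, $\dot V=-gV$ as long as $\|V\|>R\rho$. During that time $\rho+\|V\|\le2\|V\|$ decays exponentially by Eq. (9). Afterwards the solution is trapped. Thus Eq. (5) satisfies Eq. (7) globally and uniformly over $\mathcal I(T,\mu)$.

Lemma 1 transfers this estimate to Eq. (2) near the origin. There $C^{-1}\|X\|\le N\le C\|X\|^{1/2}$, which gives Eq. (4). Finally, multiply $k$ by a smooth cutoff that equals one near the origin and is supported where $\|k\|\le\bar u$, and reduce $r$. This completes the proof of Theorem 1. ∎

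## Extension to Nonholonomic Systems

For on-off schedules, the velocities can store a clock instead of a filter. Each coast winds the clock, and the next burn runs it down. A static feedback can then imitate a time-varying one.

For $0<\tau_-\le\tau_+$, let $\mathcal O(\tau_-,\tau_+)$ consist of the schedules that alternate between $0$ and $1$ on intervals with lengths in $[\tau_-,\tau_+]$. The first interval may be shorter. The following hypothesis on Eq. (6) says that a controller with a clock and direct command of $v$ can contract $x$ arbitrarily fast.

**(H)** For all $\tau,\kappa_0>0$ there is a continuous $w:[0,\tau]\times(\mathbb R^n\setminus\{0\})\to\mathbb R^m$, invariant under dilations, such that every solution of $\dot x=f(x,\rho(x)w(t,x))$ with $x(0)\ne0$ satisfies $\rho(x(\tau))\le\kappa_0\,\rho(x(0))$.

**Theorem 2.** *Suppose that Eq. (6) has $2\le m\le n$, has $f_i=v_i$ for $i\le m$, and satisfies (H). For all $0<\tau_-\le\tau_+$ there is a static feedback, smooth away from the origin, for which Eq. (7) holds globally and uniformly over $\mathcal O(\tau_-,\tau_+)$. For each higher-order perturbation, the same feedback gives Eq. (7) near the origin.*

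*Proof.* Put $\tau=\tau_-/4$. Choose $C_0>0$ so that $\dot\rho\le C_0\rho$ when $v=0$. Apply (H) with $\kappa_0=\exp(-2C_0\tau_+)/16$, and shift $w$ to the interval $[\tau,2\tau]$.

*Step 1: confining the maneuver to a hypersurface.* We construct a smooth compactly supported function $\gamma_0$, vanishing near zero, and a smooth dilation-invariant law $w^*(s,x)$ with three properties:

- it vanishes for $s\notin(\tau,2\tau)$;
- it satisfies $w_1^*=\gamma_0(w_2^*)$;
- it contracts $\rho$ by a factor at most $2\kappa_0$ over $[\tau,2\tau]$.

Cover the compact range of $w$ by balls of radius $\nu$ with centers $w^1,\dots,w^l$ whose second components are distinct and nonzero. Choose $\gamma_0$ with $\gamma_0(w_2^i)=w_1^i$. Let $\pi_i(s,x)$ be a smooth dilation-invariant partition of unity subordinate to the sets $\{\|w-w^i\|<\nu\}$. As $\nu\to0$, the field $\sum_i\pi_if(x,\rho w^i)$ tends to the original field uniformly on compact sets avoiding zero. By homogeneity and the Arzelà–Ascoli theorem, its contraction factor is below $3\kappa_0/2$ for small $\nu$.

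Let $Q(\varphi,s,x)$ have period one in $\varphi$ and take the values $w^1,\dots,w^l$ in turn, for the fractions $\pi_1,\dots,\pi_l$ of a period. Mollify its components $2,\dots,m$ in $\varphi$, which makes them smooth in all variables. Cut them off near $s=\tau$ and $s=2\tau$, and redefine $Q_1=\gamma_0(Q_2)$.

For narrow mollifier and cutoff zones, the $\varphi$-average of $f(x,\rho Q)$ is uniformly close to the preceding field outside short time intervals, on which it stays bounded. Its contraction factor is then below $7\kappa_0/4$. By periodic averaging, $w^*=Q(js,s,x)$ has the required properties for large $j$.

*Step 2: winding the clock.* Let $\xi=v/\rho$ and $y=(\xi_2,\dots,\xi_m)$. For small $\delta>0$, put

$$
Y(s,x)=(w_2^*+\delta,\,w_3^*,\dots,w_m^*),\qquad \gamma(x,y)=\gamma_0(\xi_2)-\delta x_2/\rho .
$$

The *nominal law* $\xi=(\gamma(x,Y),Y)$ differs from $w^*$ by $O(\delta)$. For $s\notin(\tau,2\tau)$ it takes the rest value

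$$
\xi^0=(-\delta x_2/\rho,\ \delta,\ 0,\dots,0).
$$

A *cycle* is an on interval followed by an off interval. In a nominal cycle, this law is followed during the on interval, with $s$ equal to the elapsed time, and $v$ is then frozen. For $\delta=0$, a nominal cycle multiplies $\rho$ by at most $2\kappa_0\exp(2C_0\tau_+)=1/8$. For small $\delta$ the factor is at most $1/4$.

Consider a coast of length $\ell\in[\tau_-,\tau_+]$ that begins with $\xi=\xi^0$ and $\rho=\rho_1$. Initially $v_1+\delta x_2=0$, and throughout $\dot x_2=\delta\rho_1$. The ratio $\rho/\rho_1$ is bounded above and below independently of small $\delta$. Thus $\xi=O(\delta)$ and $\gamma_0(\xi_2)=0$. At the end of the coast,

$$
\xi_1-\gamma=\frac{v_1+\delta x_2}{\rho}=\delta^2\ell\,\frac{\rho_1}{\rho}\ge\frac{\delta^2}{C}.
$$

Fix $\delta$, and apply Lemma 3 with $d=1$ and $r_0=1+\sup\|Y\|$. There is $\eta_0>0$ such that all these coasts end with $\eta\ge2\eta_0$ and $\|\xi\|\le1$. Call a state *armed* if $\eta\ge\eta_0$ and $\|\zeta\|\le R$. By continuity and homogeneity, every coast that begins with $\xi$ sufficiently close to $\xi^0$ ends in an armed state.

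*Step 3: the feedback.* Let $\psi(\zeta)\in[0,1]$ be smooth, equal to one for $\|\zeta\|\le R$ and zero for $\|\zeta\|\ge R+1$. For large $\lambda$, define

$$
s=-\frac{\ln|\eta|}{\lambda},\qquad u=\rho\Big(\frac{\partial\zeta}{\partial\xi}\Big)^{-1}\Big[-\lambda\zeta+\psi(\zeta)\big(\lambda\,(0,Y(s,x))-\partial_x\zeta\cdot f\big)\Big], \tag{18}
$$

with $\partial_x$ taken at fixed $v$. Since $Y$ is constant for $s\ge2\tau$, this law extends smoothly to $\eta=0$. It equals $-\lambda v$ when $\|v\|\ge(R+1)\rho$. It is therefore smooth away from the origin and homogeneous of degree one.

During an on interval, $\|\zeta\|$ decreases at a rate of at least $\lambda-C$ in the shell $R\le\|\zeta\|\le R+1$. The ball $\|\zeta\|\le R$ is invariant, and in it

$$
\dot\eta=-\lambda\eta,\qquad \dot y=-\lambda(y-Y). \tag{19}
$$

In this ball $s\ge-\lambda^{-1}\ln R$, and $\dot s=1$ unless $\eta=0$, in which case $s=+\infty$.

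Over any part of a cycle, $N$ grows by at most a factor independent of $\lambda$. Indeed, during an on interval, $\|v\|$ decreases and $N\le2\|v\|$ in the outer region $\|v\|\ge(R+1)\rho$. Its complement is invariant, and there $|\dot\rho|\le C\rho$ and $N\le(R+2)\rho$. Coasts do not depend on $\lambda$.

*Step 4: contraction.* Suppose a cycle begins at $t=0$ in an armed state. Then $s=t+O(1/\lambda)$. Since $Y$ is smooth and independent of $\lambda$, Eq. (19) shows that $\xi$ differs from the nominal law by $O(\exp(-\lambda t)+1/\lambda)$ during the on interval. By Gronwall's inequality, the cycle converges uniformly to the nominal cycle as $\lambda\to\infty$. For large $\lambda$, it at least halves $\rho$ and ends in an armed state.

Now let a cycle begin in any nonzero state. If the state stays in the outer region on $[0,\tau/2]$, then $N(\tau/2)\le2\exp(-\lambda\tau/2)N(0)$. For large $\lambda$, the whole cycle then halves $N$.

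Otherwise $\|\zeta\|\le R$ by time $\tau$, and so $s>2\tau$ from time $7\tau/2$ until switch-off. The on interval lasts at least $4\tau$. Hence $\xi-\xi^0=O(\exp(-\lambda\tau/2))$ at switch-off, and the cycle ends in an armed state.

Thus each complete cycle halves $N$, until a cycle with bounded growth arms the state. From then on, each cycle halves $\rho$, which is comparable to $N$ in armed states. Cycles last at most $2\tau_+$, so Eq. (7) follows. Lemma 1 gives the last assertion. ∎

**Corollary 1.** *Consider the smooth system*

$$
\dot x=\sum_{i=1}^mv_iX_i(x),\qquad \dot v=h(x,v)+g(t)u,\qquad h=O(\|v\|^2),
$$

*where $m\ge2$ and the $X_i$ are independent and bracket generating at $x=0$. For all $0<\tau_-\le\tau_+$, a single static feedback stabilizes it for every $g\in\mathcal O(\tau_-,\tau_+)$. Near the origin, the convergence is exponential in the sense of Eq. (7).*

*Proof.* In privileged coordinates [20], the system is a higher-order perturbation of Eq. (6) with $f=\sum v_i\hat X_i(x)$. The fields $\hat X_i$ are homogeneous and bracket generating, and $f_i=v_i$ for $i\le m$. Morin, Pomet and Samson [17] proved that such a driftless system has a continuous time-varying feedback $v(t,x)$, homogeneous of degree one in $x$, under which $\rho(x(t))\le C\rho(x(0))\exp(-\kappa t)$. The accelerated feedback $j\,v(jt,x)$ gives (H) for large $j$. ∎

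When $m<n$, these systems violate Brockett's condition at every constant gain.

Theorem 2 cannot be extended to one input. Consider

$$
\dot x_1=v,\qquad \dot x_2=v^3,\qquad \dot v=gu .
$$

The points $(w,w^3)$ have the whole plane as their convex hull, so the averaging of Step 1 gives (H). A stabilizer has no equilibria near the origin other than the origin itself. Hence $k(x,0)$ has one sign on a punctured disc, say positive. Then $v\ge0$ is locally invariant for every schedule, and a positive $x_1$ cannot decrease. So no static feedback stabilizes this system.

## Conclusions

For a controllable spacecraft with two torques, persistent intermittence of the thrust is necessary and sufficient for local uniform stabilization by continuous static feedback that is locally Lipschitz away from the target. The schedule supplies the time dependence that is otherwise built into the controller. For on-off schedules with dwell times bounded above and below, the same effect stabilizes the nonholonomic mechanical systems of Corollary 1.

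The results for the spacecraft and for these mechanical systems are local. The constructions are highly sensitive to the measured velocities, and no claim is made about practical convergence rates or tolerance to noise. Whether Corollary 1 holds for every persistently intermittent schedule remains open.
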